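# ON PLANAR NETWORKS THE BEST SEQUENCE OF ROOTS NEEDS SUBQUADRATICALLY MANY PIVOTS, BUT ONLY JUST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dual simplex algorithm of Florian, Nguyen and Pallottino obtains each shortest path tree from the preceding one, so its work depends on the order of the roots. We ask how many pivots the best order requires in a strongly connected network with $n$ nodes, positive lengths and unique shortest paths. When every node is a root, every planar network has an order with $o(n^2)$ pivots. Yet some undirected planar networks of maximum degree three require $\Omega(n^2/\sqrt{\log^* n})$ pivots in every order. For $k\ge2$ roots and fixed treewidth $w\ge2$, the worst case is $\Theta(nk^{1-1/(2w-1)})$.

## INTRODUCTION

Traffic assignment requires a shortest path tree from every centroid of a road network. Florian, Nguyen and Pallottino [5] compute these trees one after another by dual simplex pivots. On the Winnipeg network, a "good" sequence of centroids, fixed in advance, lowered their average number of pivots per tree from 132 to 73. They did not ask how good a sequence must exist. We study this question for planar networks, the usual model of roads.

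Any sequence of all $n$ nodes takes fewer than $n^2$ pivots. If the roots lie on one face and are taken in cyclic order, the trees undergo only $O(n)$ changes. This fact underlies the algorithms of Klein [7] and of Cabello, Chambers and Erickson [2]. One might therefore expect a bound such as $n^{3/2}$ for arbitrary roots. We show that the worst case of the best sequence lies between

$$\Omega\big(n^2/\sqrt{\log^* n}\big)\quad\text{and}\quad o(n^2), \tag{1}$$

where $\log^* n$ is the number of binary logarithms needed to bring $n$ down to at most 1.

The usual way to order a family of sets with few changes is that of Chazelle and Welzl [3], which requires bounded VC-dimension. In the work closest to ours, Le and Wulff-Nilsen [8] showed that shortest path trees of planar digraphs have unbounded VC-dimension, so that method does not apply. Our lower bound shares with their example a competition between an upper and a lower route. It also uses grids whose lengths encode a matrix, as Abboud and Dahlgaard [1] do. The new feature is a nesting of such grids at constant cost per root.

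After the arcs are reversed, our quantity equals, up to $O(n)$, the least number of runs in a run-length encoded routing table. Strasser, Botea and Harabor [12] proved that minimizing this number is NP-complete, and solved the case of trees. The survey [6] records unweighted planar networks in which some arc needs $\Omega(\sqrt n)$ runs. To our knowledge, neither bound in (1) was known.

We first express the number of pivots as a distance between trees, and then construct the difficult planar networks. Next we establish the properties of planar shortest paths from which the upper bound is derived. Finally we determine the exact exponent for bounded treewidth.

## THE SEQUENCING PROBLEM AND THE DUAL SIMPLEX METHOD

Throughout, $G=(N,A)$ is a strongly connected network with $n$ nodes, positive arc lengths and unique shortest paths. An undirected edge stands for two opposite arcs of equal length. Let $d(u,v)$ be the shortest distance from $u$ to $v$, and let $T_r$ be the arc set of the shortest path tree rooted at $r$. The function

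$$\rho(r,s)=|T_s-T_r|=\tfrac12|T_r\triangle T_s|$$

is a metric. For a set $S$ of centroids, let $\Pi(G,S)$ be the minimum of $\sum_i\rho(s_i,s_{i+1})$ over all orderings of $S$.

To pass from $r$ to $s$, the algorithm of [5] starts by regarding the subtree of $T_r$ below $s$ as finished. Each pivot brings in an arc of least reduced cost leaving the finished part. The head of that arc becomes finished, together with its unfinished descendants in $T_r$. Finished arcs never leave the basis.

**Proposition 1:** The algorithm makes exactly $\rho(r,s)$ pivots. No method that exchanges one arc at a time makes fewer.

**Demonstration:** Every arc of $T_s-T_r$ must enter. Conversely, an entering arc stays, so it belongs to $T_s$. It does not belong to $T_r$, because the children in $T_r$ of a finished node are finished. ∎

Thus $\Pi(G,S)$ is the pivot count of the best sequence. We estimate it by a standard packing argument.

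**Proposition 2:** (a) If $S$ contains $k$ centroids at pairwise $\rho$-distance at least $D$, then $\Pi(G,S)\ge(k-1)D$.

(b) If, for each $i\ge2$, any $i$ centroids include two at $\rho$-distance at most $D_i$, then $\Pi(G,S)\le2\sum_{i=2}^{|S|}D_i$.

**Demonstration:** Part (a) is the triangle inequality. For (b), repeatedly link a closest pair and delete one of its members. The links form a spanning tree of $S$, which we traverse depth first. ∎

## PLANAR NETWORKS WITH NO GOOD SEQUENCE

**Proposition 3:** For $2\le k\le n$ there is an undirected planar network with $n$ nodes, maximum degree at most three and a set $S$ of $k$ centroids, such that

$$\Pi(G,S)=\Omega\left(\frac{nk}{\sqrt{1+\log^*n-\log^*(n/k)}}\right). \tag{2}$$

**Demonstration:** Fix an integer $a\ge32$. We first build a network with $O(ka)$ nodes. Put

$$a_1=a,\qquad a_{\ell+1}=2^{\lfloor a_\ell/4\rfloor},\qquad K_\ell=\prod_{t\le\ell}16a_t,\qquad m_\ell=\prod_{t\le\ell}2^{a_t},$$

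with $K_0=m_0=1$. Since $2(16a_t)^2\le2^{3a_t/4}$, we have

$$K_\ell K_{\ell+1}\le16\cdot2^{-\ell}m_\ell\qquad(\ell\ge1). \tag{3}$$

Let $L$ be least with $m_L\ge k$. Put $M_\ell=2^{a_\ell}$ for $\ell<L$, and $M_L=\lceil k/m_{L-1}\rceil$.

For each $\ell$ choose $M_\ell$ words $\sigma_\ell(b,\cdot)\in\{-1,1\}^{16a_\ell}$, each of the form $(z,-z)$, any two differing in at least a quarter of their positions. A greedy choice succeeds, since by Hoeffding's inequality each word excludes at most a fraction $\exp(-a_\ell)$ of the candidates. Set $\sigma_\ell(M_\ell+1,\cdot)=0$.

*The nested grids.* For $e\in\{0,1\}$ we define plane acyclic networks $H^e_\ell$, with costs of either sign. The inputs $i=(i_1,\dots,i_\ell)$, $1\le i_t\le M_t$, lie along the bottom. The outputs $y=(y_1,\dots,y_\ell)$, $1\le y_t\le16a_t$, lie along the right side. They are numbered $1,\dots,K_\ell$ upward, in lexicographic order. The network $H_0^e$ is a single node.

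To form $H_\ell^e$, place $M_\ell$ copies of $H_{\ell-1}^e$ from left to right below $K_\ell$ rows. The rows are directed to the right and end at the new outputs. From output $u$ of copy $b$, draw a line that turns upward and becomes a column meeting rows $1,\dots,16a_\ell u$, with a node at each meeting. The columns of copy $b$ form *bundle* $b$. Within a bundle $u$ decreases from left to right, so the drawing is plane. The new costs are as follows:

- The first arc of column $u$ costs $\alpha u$.
- Every other vertical arc of bundle $b$ costs $\beta b$.
- The arc by which row $y$ leaves bundle $b$ costs $e\,(\sigma_\ell(b,y_\ell)-\sigma_\ell(b+1,y_\ell))$.
- The other horizontal arcs cost zero.

At each level we take $\alpha$ sufficiently large, and then $\beta$ sufficiently large, using the same values for $e=0$ and $e=1$.

Consider a cheapest path from an input of copy $b$ to output $y$. Because of $\beta$, it climbs to row $y$ entirely within bundle $b$. Columns become shorter toward the right, so it enters by a column $u\ge u^*$, where $u^*$ is the number of $(y_1,\dots,y_{\ell-1})$. Because of $\alpha$, it enters by column $u^*$. Its horizontal costs telescope to $e\,\sigma_\ell(b,y_\ell)$. By induction, the cheapest cost from $i$ to $y$ in $H^1_L$ minus that in $H^0_L$ is $\sum_\ell\sigma_\ell(i_\ell,y_\ell)$.

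*The network.* Place $H_L^1$ above an axis and a mirror image of $H_L^0$ below it. Identify corresponding inputs. These are the origins, and they number between $k$ and $2k$. For each $y$, put $\lceil ka/K_L\rceil$ destinations on the axis, to the right. Connect each of the two outputs $y$ to these destinations by a binary tree of zero-cost arcs. This can be done without crossings.

Choose $\tau\in\{0,1\}$ with $L+\tau$ odd, and add $\tau$ to the cost of each arc entering a destination from above. Origin $i$ then reaches the destinations of $y$ from above exactly when the odd integer

$$F(i,y)=\tau+\sum_{\ell=1}^L\sigma_\ell(i_\ell,y_\ell)$$

is negative.

Level $\ell$ contributes $O(kK_{\ell-1}K_\ell/m_{\ell-1})$ nodes. By (3), these total $O(ka)$, and $K_L\le16ka$. Hence there are between $ka$ and $17ka$ destinations.

Split each node of degree four into an entering half and a leaving half, joined by a zero-cost arc. Number the nodes in topological order. Replace each arc $(u,v)$ by an undirected edge whose length is its cost plus $Z(v-u)$. For large $Z$ the lengths are positive, and shortest paths from origins to destinations follow the former arcs forward. A small perturbation makes all shortest paths unique.

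*Distances between origins.* Fix $i\ne i'$ and choose $y$ uniformly. Let $E$ be the set of levels at which $\sigma_\ell(i_\ell,y_\ell)\ne\sigma_\ell(i'_\ell,y_\ell)$. It is nonempty with probability at least $1/4$. Given $E$, the signs $\sigma_\ell(i_\ell,y_\ell)$ are independent and uniform, because the words have the form $(z,-z)$.

Write $F(i,y)=V+U$ and $F(i',y)=V-U$, where $U$ is the sum over $E$. For nonempty $E$, we have $U\ne0$ with probability at least $1/2$. Independently, $V$ takes the value in $\{0,1\}$ allowed by its parity with probability at least $1/\sqrt{2L}$, by the central binomial estimate. Since $U$ and $V$ have opposite parities, these two events give $|U|>|V|$, and the two values of $F$ have opposite signs. Therefore

$$\rho(i,i')\ge\frac{ka}{8\sqrt{2L}}.$$

If $n/k$ exceeds a suitable constant, take $a=\Theta(n/k)$. Otherwise take $a=32$, build the network with $\Theta(n)$ origins, and choose the remaining centroids arbitrarily. Bounded $n$ is trivial. Subdivide an edge to reach exactly $n$ nodes. Since $a_{\ell+2}\ge2^{a_\ell}$, we have $L=O(1+\log^*n-\log^*(n/k))$. Proposition 2(a) gives (2). ∎

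The case $k=n$ is the lower bound in (1). With slightly fewer centroids, the choice of sequence gains only a constant factor.

**Corollary 1:** If $2\le k\le n/\log\log\cdots\log n$, with any fixed number of logarithms, the worst case of $\Pi(G,S)$ over planar networks with $k$ centroids is $\Theta(nk)$.

## PROPERTIES OF SHORTEST PATHS IN THE PLANE

Call a plane network *normal* if every arc has a reverse, every node has at most three neighbours, the lengths are linearly independent over the rationals, and the origins are leaves.

It suffices to treat normal networks. Replace each node by a two-way path of very short arcs. The path has one node for each incident edge, in the order of the embedding, and one more node at its end to serve as origin. Add the missing reverse arcs with very great lengths, and perturb. The result has at most $7n$ nodes, and the original arcs in each new tree form the corresponding old tree.

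In this section and the next, networks are normal, and balls are measured by numbers of edges.

Let $I_v$ be the tree of shortest paths *into* $v$. For each $v$, fix a walk around $I_v$ in the plane, starting at $v$. This *tour* meets each half-edge (a node with an incident edge) once: when it leaves the node along a tree edge, or when it crosses a non-tree edge. We use two standard facts.

(T1) The half-edges at two distinct nodes do not interleave in the tour. Neither do the halves of two tree edges, nor those of two non-tree edges.

(T2) If $X$ spans a subtree of $I_v$ and $N-X$ is connected, the tour meets the edges leaving $X$, at their ends in $X$, in the cyclic order of the cut.

Cut the tour into stretches of $\Lambda$ half-edges, the last possibly shorter. We call these the *lanes of scale* $\Lambda$. The nodes of a lane span a subtree of $I_v$ with at most $\Lambda$ nodes, and each origin lies in exactly one lane. For an arc $j$ with head $v$, these lanes are called the $j$-lanes.

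Let $X_j=\{x:j\in T_x\}$. This set is empty or is the branch of $I_v$ hanging from $j$. An origin is *$R$-active* for $j$ if its ball of radius $R$ meets both $X_j$ and $N-X_j$. The next result says that two tours group their active origins in nearly the same way.

**Proposition 4:** For each $R$ there is a constant $C$ with the following property. For any arcs $j,j'$ and any scale $\Lambda\le n$, at most $Cn/\Lambda$ pairs consisting of a $j$-lane and a $j'$-lane share an origin that is $R$-active for both arcs.

**Demonstration:** Call a real array on a square grid a *row array* if its rows occupy strictly separated ranges, in increasing or decreasing order. Define *column arrays* likewise. Fishburn and Graham [4] proved that every sufficiently large array of distinct numbers is lexicographically monotone, and hence a row or column array, on a subgrid of any prescribed size.

With ties a third kind occurs, the constant array. Indeed, break the ties and suppose that the rows become weakly separated. Then either rows far apart are strictly separated, or many consecutive rows have one common value. We also need the following remark.

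(S) If two arrays of side at least 7 are of different kinds, or are different constants, then on some $3\times3$ subgrid all entries of one are smaller than all entries of the other.

For a row array and a column array, take a number with three rows on each side of it. Three columns lie strictly on one side, and we choose the rows on the other side. The cases involving a constant are immediate.

Let $v,v'$ be the heads of $j,j'$, and let $\theta,\theta'$ denote positions in their tours. If $v=v'$ there is nothing to prove. Marcus and Tardos [9] proved that an $m\times m$ zero-one matrix avoiding a fixed permutation pattern has $O(m)$ ones. Apply this to the matrix of pairs of lanes. If no $C$ exists, we obtain arbitrarily large grids of origins, $R$-active for both arcs, on which $\theta$ is a row array and $\theta'$ is a column array.

Each ball of radius $R$ meets boundedly many others. By taking a random subgrid, we may therefore assume that the balls of these origins are disjoint. In each ball choose a sequence $\eta^0,\dots,\eta^m$ of $O(R)$ half-edges, consecutive ones sharing a node or an edge. The sequence starts at the origin. It includes both halves of an edge $e$ of the cut of $X_j$, and both halves of an edge $e'$ of the cut of $X_{j'}$. By dropping two rows, assume $e\ne j$ and $e'\ne j'$ as edges. Put

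$$\varphi(u)=d(u,v)-d(u,v'),$$

and give each half-edge the value of its node. By the triangle inequality, $\varphi$ never increases along a shortest path to $v$, and never decreases along a shortest path to $v'$.

The bipartite Ramsey theorem lets us make the following data the same in all cells: the number $m$; the nature of each step, including membership in $I_v$ and $I_{v'}$; the places of $e$ and $e'$ in the sequence; the sides of the cuts on which their ends lie; and the order of $\varphi$ at their ends. Passing to further subgrids, we make each of the arrays $\theta(\eta^i)$, $\theta'(\eta^i)$, $\varphi(\eta^i)$ be of one of the three kinds. Four observations now give a contradiction.

(i) *Every $\theta(\eta^i)$ is a row array, and every $\theta'(\eta^i)$ is a column array.* Suppose that the kind changes from $\eta^i$ to $\eta^{i+1}$ in one of the tours. By (S) and (T1), nine of the corresponding pairs of positions are nested. The two arrays then have opposite orders on a $3\times3$ subgrid, and so are of the same kind.

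(ii) *All $\varphi(\eta^i)$ are of one kind, and if constant they are equal.* Otherwise (S) gives a $3\times3$ grid of edges leaving a set $X=\{u:\varphi(u)<\lambda\}$. The set $X$ spans a subtree of $I_v$, and its complement spans a subtree of $I_{v'}$. By (T2) and (i), each row and each column is consecutive in the cyclic order of these nine edges. This is impossible.

(iii) *This kind is constant.* Let $\bar\varphi(e)$ be the larger value of $\varphi$ at the ends of $e$. Take copies $e_1,e_2,e_3$ of $e$ from three successive rows. The edge $e_2$ and the paths from its ends to $v$ form a cycle on which $\varphi\le\bar\varphi(e_2)$. This cycle meets the cut of $X_j$ only in $e_2$ and $j$. By (i) and (T2), it separates $e_1$ from $e_3$. For one of these two edges, the shortest paths from both ends to $v'$ must meet the cycle. Hence

$$\bar\varphi(e_2)\ge\min\{\bar\varphi(e_1),\bar\varphi(e_3)\}.$$

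A column array violates this: take $e_2$ from its lowest column, and $e_1,e_3$ from another column. The symmetric argument, with $e'$ and $-\varphi$, excludes row arrays.

(iv) *This kind is not constant.* Let $z$ be the last common node of the shortest paths from $u$ to $v$ and to $v'$. Then $\varphi(u)$ is the difference of the lengths of two arc-disjoint paths from $z$. By linear independence, $\varphi(u)$ determines $z$. In the constant case, all ends of $e$ and $e'$ thus have the same $z$. If $z\ne v$, the ends of $e$ reach $v$ by the same last arc, contrary to the choice of $e$. Otherwise $z\ne v'$, and the same applies to $e'$. ∎

Next let $U$ be a connected node set and $\Omega$ a component of $G-U$. The arcs entering $\Omega$ are its *gates*. After contracting $\Omega$ and removing a small disc around it, we may regard the gates as ending at distinct points on the boundary of a disc that contains $G-\Omega$.

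The *route* from an origin $x\in U$ to a gate $p$ is the shortest path in this disc. Its length is written $d(x,p)$. The routes from one origin form a tree. So do the routes into one gate, and that tree orders the origins from left to right. Part (a) below is the interval property used in [7], and a statement related to (b) appears in [10].

**Proposition 5:** (a) The gates whose routes from $x$ contain a given arc form a cyclic interval.

(b) As the gate goes once around the boundary, the left-to-right order of two origins $x,y$ changes at most four times.

**Demonstration:** Part (a) holds for any tree drawn in a disc. For (b), put $\Delta(p)=d(x,p)-d(y,p)$. If $\Delta(p)<\Delta(q)$, the routes $x\to p$ and $y\to q$ are disjoint, since exchanging their tails at a common node would give $\Delta(q)\le\Delta(p)$. Hence the gates below any threshold form a cyclic interval. The boundary therefore splits into the interval where $\Delta$ is least, the interval where it is greatest, and at most two others.

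The order of $x,y$ at $p$ is given by the rotation of the three branches at the node $w$ where their routes merge. By linear independence, $\Delta(p)$ determines $w$ and the two entering branches. As $w$ has degree three, it also determines the rotation. So the order is constant on each extreme interval.

Fix gates $p_-$ and $p_+$ that minimize and maximize $\Delta$, and let $\Delta(p)$ be strictly intermediate. The route $x\to p_-$ leaves $x\to p$ before $w$, and $y\to p_+$ leaves $y\to p$ before $w$. By the disjointness above, the three branches at $w$ extend to otherwise disjoint paths ending at $p_-$, $p_+$ and $p$. Their rotation is thus the cyclic order of these gates, which is constant on each remaining interval. ∎

Our last tool is a form of the classical bound on the influence of a monotone Boolean function.

**Proposition 6:** Let $\chi:\{0,1\}^L\to\{0,1\}$. Suppose that, for every $\ell$ and every choice of $\omega_{\ell+1},\dots,\omega_L$, the two functions of $\omega_1,\dots,\omega_{\ell-1}$ given by $\omega_\ell=0$ and $\omega_\ell=1$ are pointwise comparable. Then $\chi$ differs at the ends of at most a fraction $1/\sqrt L$ of the edges of the cube.

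**Demonstration:** For uniform $\omega$, let $Z_\ell=\mathbb E[\chi\mid\omega_{\ell+1},\dots,\omega_L]$. By comparability, the fraction in direction $\ell$ is $2\,\mathbb E|Z_{\ell-1}-Z_\ell|$. These increments are orthogonal, and their variances total at most $1/4$. By the Cauchy–Schwarz inequality, the $L$ fractions total at most $\sqrt L$. ∎

## EXISTENCE OF A SUBQUADRATIC SEQUENCE

Let $\mu$ be the uniform probability measure on $A$.

**Proposition 7:** For every $\delta>0$ and all sufficiently large $n$, any set of at least $\delta n$ origins in a normal network contains two distinct origins with $\mu(T_x\triangle T_y)\le\delta$.

**Demonstration:** Suppose not, and put $\varepsilon=\delta/8$. We shall arrange $2^L$ nearby origins in a cube on which their choices between gates satisfy Proposition 6.

Steps 2 and 3 attach to each integer $R$ a number $L$ and scales $\Lambda_1,\dots,\Lambda_L$, each dividing the next. These depend only on $\delta$ and $R$. We may require $\Lambda_L\ge\max\{R,12/\delta\}$. Write $\Phi(R)=\Lambda_L$.

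**Step 1: Choice of the radius.** Put $R_0=1$ and $R_{i+1}=\Phi(R_i)$. The measure of the arcs for which an origin is $R_i$-active is nondecreasing in $i$. For some $i\le2/\varepsilon$, its average increase from $i$ to $i+1$ is at most $\varepsilon/2$. Fix $R=R_i$, and let "active" mean $R$-active. At least half of the given origins satisfy

$$\mu\{j:\ x\text{ is }\Lambda_L\text{-active but not active for }j\}\le\varepsilon. \tag{4}$$

In any fixed tour, all but at most $\delta n/4+1$ of the given origins share a lane of scale $\Lambda_L$ with another. By our supposition, such an origin is $\Lambda_L$-active for arcs of measure greater than $\delta$. If it satisfies (4), it is active for arcs of measure greater than $\delta/2$. By averaging, there are an arc $j_0$ and a set of at least $\delta^2n/9$ origins that satisfy (4) and are active for $j_0$. We discard all other origins.

**Step 2: Choice of a window.** A *window of level* $\ell$ is a $j_0$-lane of scale $\Lambda_\ell$. Windows of different levels are nested. For such a window $W$, let $B(W)$ consist of the nodes within $\Lambda_\ell$ edges of $W$. Let $\nu(W,j)$ count the $j$-lanes of scale $\Lambda_\ell$ that contain an origin of $W$ active for $j$, and let $\nu(W)$ be its mean over $j$. Proposition 4 gives $\sum_W\nu(W)\le Cn/\Lambda_\ell$ at each level.

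Put $c=\delta^2/45$ and $C_1=4C/c$, where we may take $C\ge1$. Now fix

$$h=\lceil C_1/\varepsilon\rceil,\qquad L=\lceil h^4/\varepsilon^2\rceil,\qquad\eta=\varepsilon/(6h2^L).$$

There are at most $4n/\Lambda_L$ windows of level $L$, so at least $cn/\Lambda_L$ of them contain $c\Lambda_L$ origins or more. By Markov's inequality, at least half of these windows $W^*$ satisfy

$$\nu(W^*)\le C_1,\qquad\sum_{W\subseteq W^*\text{ of level }\ell}\nu(W)\le LC_1\Lambda_L/\Lambda_\ell\quad(1\le\ell\le L). \tag{5}$$

Say that a connected set $U$ *splits* three nodes if they lie in three different components of $G-U$. Two disjoint connected sets cannot split the same triple. Indeed, the second lies in a single component of $G-U$, so two of the nodes remain connected through $U$ when it is deleted.

Each set $B(W^*)$ has bounded size and meets boundedly many others. So boundedly many of them split any given triple, and one of our $\Omega(n)$ candidates splits the heads of three random arcs with probability $O(1/n)$. Fix this $W^*$. Two components $\Omega_1,\Omega_2$ of $G-B(W^*)$, or a single one, contain the heads of arcs of measure at least $1-\varepsilon$. Otherwise, drawing the three arcs in turn would give a splitting probability of at least $\varepsilon^2/8$.

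Call $j$ *good* if its head lies in $\Omega_1\cup\Omega_2$ and $\nu(W^*,j)\le h$. The other arcs have measure at most $2\varepsilon$.

Let $j$ be good, and let $x\in W^*$ be an origin active for $j$. The shortest path from $x$ to the head of $j$ first enters the component of that head by some gate $p$. Up to that point it is the route $x\to p$. We call $(j,p)$ a *request*, and $x$ a *user* of it. Origins in one $j$-lane merge inside $B(W^*)$, so $j$ has at most $h$ requests.

Give each request mass $1/|A|$, so that the total mass is at most $h$. List the requests in the cyclic order of their gates, first for $\Omega_1$ and then for $\Omega_2$.

For an origin $x$ in a window $W\subseteq W^*$ and any request $(j,p)$, the *exit* of $x$ is the first arc of the route $x\to p$ that leaves $B(W)$. Users that lie in $W$ and in one $j$-lane of the same scale merge before leaving $B(W)$. Consequently

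$$\sum_{\text{requests }t}\operatorname{mass}(t)\cdot\#\{\text{exits of users of }t\text{ in }W\}\le\nu(W). \tag{6}$$

**Step 3: Construction of the cube.** An *$\ell$-cube* is a family of distinct origins $x_\omega$, $\omega\in\{0,1\}^\ell$, lying in one window of level $\ell$ inside $W^*$. For each request, some of its members, possibly none, are declared *retained*. We require two properties.

- For each request, the retained members have a common exit.
- The list splits into at most $b_\ell$ intervals, called *pieces*. On each piece the retained set is constant, and so is $d(x,p)-d(y,p)$ for any retained $x,y$.

A $0$-cube is a single origin of $W^*$, always retained, with $b_0=1$ and no exit condition.

Two requests $t,t'$, with gates $p,q$, define an *order* on $\{0,1\}^\ell$. First come the members retained for $t$ but not for $t'$. Next come those retained for both, by increasing $d(x,p)-d(x,q)$. The others come last. Ties are broken lexicographically. This order depends only on the pieces containing $t$ and $t'$.

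We construct at least $c\Lambda_L/8^\ell$ disjoint $\ell$-cubes, by induction. The case $\ell=0$ is given. To pass to $\ell+1$, discard the cubes in windows of level $\ell+1$ with

$$\nu(W)>\nu_\ell:=2\cdot8^\ell LC_1/c.$$

By (5), this discards at most $c\Lambda_L/(2\cdot8^\ell)$ cubes. Fix a remaining window $W$. From now on exits refer to $B(W)$. The retained members of an $\ell$-cube still have a common exit, since the sets $B(\cdot)$ are nested.

*Heavy exits.* Cut the list between the two components, at the ends of the pieces of all cubes in $W$, and wherever the exit of an origin of $W$ changes. Call the resulting intervals *blocks*. By Proposition 5(a), their number has a bound $b_{\ell+1}$ depending only on $b_\ell$ and $\Lambda_{\ell+1}$.

An arc is *heavy* in a block if it is the exit of a user in $W$ for at least a fraction $\eta$ of the requests of the block. By (6), the blocks with more than $H=\nu_\ell/\eta^2$ heavy arcs have total mass at most $\eta$. In these overloaded blocks we declare no arc heavy.

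For a request with gate $p$, the origins whose routes to $p$ contain a given heavy arc are consecutive from left to right. Put a mark just before and just after each such group. The *rank* of an origin is the number of marks to its left, and is at most $2H$. Two origins with heavy exits and equal ranks have the same exit, because the route of each contains the exit of the other.

*Records.* On each piece of a cube $Q$ choose one member, retained if possible. Let $f_Q(t)$ be the rank of that member at request $t$. For two disjoint cubes, Proposition 5(b) splits the list into at most $10b_\ell$ intervals, on each of which $f_Q-f_{Q'}$ is nonnegative throughout or nonpositive throughout.

Put $g=\lceil40b_\ell Hh/\eta\rceil$. As $n$ is large, we can cut the list into at most $g$ *segments*, each of mass at most $2h/g$. The *record* of $Q$ consists of:

- for each segment, the mass-weighted sum of $f_Q$, rounded down to a multiple of $\eta/g$;
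- for each ordered pair of segments, the order defined by their first requests.

The number of possible records has a bound $P_\ell$ that does not depend on $\Lambda_{\ell+1}$. If $Q$ and $Q'$ have the same record, then

$$\sum_t\operatorname{mass}(t)\,|f_Q(t)-f_{Q'}(t)|\le g\cdot\frac\eta g+10b_\ell\cdot\frac{2h}g\cdot2H\le2\eta. \tag{7}$$

The first term accounts for the segments with no change of sign, and the second for the rest.

Choose $\Lambda_{\ell+1}\ge4\cdot8^\ell P_\ell/c$, a multiple of the preceding scale. In each remaining window, pair off cubes with equal records. At most $P_\ell$ cubes per window are left over, and hence at most $c\Lambda_L/(4\cdot8^\ell)$ in all. We obtain at least $c\Lambda_L/8^{\ell+1}$ pairs.

*Joining a pair.* Join $Q$ and $Q'$ along a new last coordinate. For each request, the members retained in $Q$ stay retained if their exit is heavy, and are dropped otherwise. The same holds for $Q'$. There is one exception: if both cubes have retained members with heavy exits, and these exits differ, all members are dropped. The result is an $(\ell+1)$-cube whose pieces are the blocks, since on a block every route is fixed up to its exit.

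Call a request *spoiled* by the join if one of its users is dropped, or if its segment meets two pieces of $Q$ or two pieces of $Q'$. The spoiled mass has four sources:

- at most $\eta$ from overloaded blocks;
- at most $2\eta h$ from other exits that are not heavy;
- at most $2\eta$ from the exception, by (7);
- at most $2b_\ell\cdot2h/g\le\eta$ from the segments.

The total is at most $6\eta h$. Any two unspoiled requests define the same order on $Q$ as on $Q'$, since the records agree.

**Step 4: A close pair.** Take an $L$-cube. Its $2^L-1$ joins spoil requests of total mass at most $\varepsilon$. Thus, outside a set of measure $3\varepsilon$, an arc $j$ is good and has no spoiled request. Fix such a $j$. Every member that uses one of its requests is retained for that request.

Let $t=(j,p)$ and $t'=(j,q)$ be distinct requests. Let $o$ and $o'$ be the distances from the heads of $p$ and $q$ to the head of $j$. Set $\chi(x)=1$ if $x$ is retained for $t$ and, in addition, either $x$ is not retained for $t'$ or

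$$d(x,p)+o<d(x,q)+o'.$$

Otherwise set $\chi(x)=0$. By uniqueness of shortest paths, $\chi=1$ on users of $t$ and $\chi=0$ on users of $t'$.

Consider any subcube used in the construction. For each request, later joins either keep its whole retained set or drop all of it. In every case, its members with $\chi=1$ form an initial segment of its order for $t,t'$. The two halves of each join have the same order, so $\chi$ satisfies the hypothesis of Proposition 6.

Now choose a random edge $xy$ of the cube. If an arc $j$ lies in $T_x\triangle T_y$, both $x$ and $y$ are $\Lambda_L$-active for it. By (4), both are active for it, except for arcs of measure at most $2\varepsilon$. If moreover $j$ is good, they use different requests of $j$, since paths through the same gate have the same last arc. If $j$ also has no spoiled request, one of its at most $h^2$ functions $\chi$ differs on $x$ and $y$. Hence

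$$\mathbb E\,\mu(T_x\triangle T_y)\le3\varepsilon+2\varepsilon+h^2/\sqrt L\le6\varepsilon<\delta,$$

a contradiction. ∎

**Corollary 2:** Uniformly over strongly connected planar networks with positive lengths and unique shortest paths, $\Pi(G,N)=o(n^2)$.

**Demonstration:** The associated normal network has at most $7n$ nodes and $21n$ arcs. For large $n$, any $7\delta n$ or more nodes of $G$ therefore include two with $\rho\le21\delta n$. For smaller sets we use $\rho\le n$. Proposition 2(b) gives $\Pi(G,N)\le56\delta n^2$, and $\delta$ is arbitrary. ∎

## NETWORKS OF BOUNDED TREEWIDTH

In this section networks need not be planar, and constants may depend on $w$.

**Proposition 8:** Fix $w\ge2$. For $2\le k\le n$, the maximum of $\Pi(G,S)$ over networks with $n$ nodes, $k$ centroids and underlying treewidth at most $w$ is

$$\Theta\big(nk^{1-1/(2w-1)}\big).$$

Undirected networks attain this order.

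**Demonstration:** *Upper bound.* Take a tree decomposition of width at most $w$ in which no bag contains a neighbouring bag. Group the children of each bag by their intersection with it, and hang each group from a path of copies of that intersection. The decomposition now has $O(n)$ bags and bounded degree, and adjacent bags share at most $w$ nodes.

Given an integer $q\le n$, delete $O(q)$ bags so that every remaining component has $O(n/q)$ bags. Delete their lowest common ancestors as well. There remain $O(q)$ components, each attached by at most two tree edges. Each node of a deleted bag forms a class by itself. Every other node belongs to the bags of exactly one component.

Let $s$ be such a node, and let $v$ lie in no bag of its component. One of the attaching tree edges gives a set $X$ of at most $w$ nodes that separates $s$ from $v$. The last arc of the path from $s$ to $v$ is determined by the comparisons of

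$$d(s,a)-d(s,b)\quad\text{with the threshold}\quad d(b,v)-d(a,v),\qquad a,b\in X.$$

For each pair $a,b$, select at most $q$ thresholds so that each open interval of their complement contains the thresholds of at most $n/q$ nodes $v$. The selected thresholds define $O(q)$ hyperplanes in the space of vectors $(d(s,a))_{a\in X}$ modulo constants. This space has dimension at most $w-1$, so the hyperplanes have $O(q^{w-1})$ faces.

Classify $s$ by its component and by its face for each of the at most two sets $X$. There are $O(q^{2w-1})$ classes. The trees of two nodes in one class differ at $O(n/q)$ nodes, including those of the component itself. Proposition 2(b) therefore applies with $D_i=O(n\,i^{-1/(2w-1)})$, and summation gives the bound.

*Lower bound.* Let $q\ge2$ and $k_0=q^{2w-1}$. Label $k_0$ origins by triples $(z,x,y)$, where $0\le z<q$, $x,y\in\{0,\dots,q-1\}^w$ and $x_1=y_1=0$. Number them $1,\dots,k_0$ in order of $z$.

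Take $w$ undirected paths, each a copy of the interval $[0,2q(k_0+1)]$. Join origin $i$ to the point $2qi+x_a-y_a$ of path $a$ by an edge of length $Z+x_a+y_a$, where $Z$ is large. Its distances to the two ends of that path are

$$Z+2qi+2x_a\qquad\text{and}\qquad Z+2q(k_0+1-i)+2y_a.$$

For each $a\ge2$ and each integer $0\le\tau\le q-2$, add $g$ nodes. Join each of them to the left end of path 1 with length $Z+2\tau+1$, and to the left end of path $a$ with length $Z$. Do the same on the right. Finally, insert $g$ nodes on path 1 between the origins of each two consecutive values of $z$, and perturb the lengths slightly. A sweep from left to right gives a path decomposition of width $w$.

Shortest paths use as few long edges as possible. Thus the left nodes for $(a,\tau)$ are entered from path $a$ exactly when $x_a\le\tau$, and similarly on the right. Origins with different $z$ enter the intervening nodes of path 1 from opposite sides. Any two origins therefore have $\rho\ge g$.

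There are $O(k_0+qg)$ nodes. Take $q$ maximal with $k_0\le\min\{k,c'n\}$, for a small constant $c'$, and take $g=\Theta(n/q)$. Pad the network by subdivision, and add arbitrary centroids. Proposition 2(a) gives the bound. If no $q\ge2$ is available, then $k$ is bounded, and a path with centroids at both ends suffices. ∎

A minor-closed class that omits some planar graph has bounded treewidth [11]. Propositions 3 and 8 thus give the following dichotomy.

**Corollary 3:** The networks on a minor-closed class of graphs satisfy $\Pi(G,N)=O(n^{2-\gamma})$ for some $\gamma>0$ if and only if the class omits some planar graph.

## CONCLUSION

In planar networks with unique shortest paths, a suitable sequence of all the nodes makes the average change of root cost $o(n)$ pivots. The guaranteed saving is nevertheless at most a factor of order $\sqrt{\log^*n}$. Any substantial saving on large road networks must therefore come from more than planarity, for instance from their lengths or their small separators.

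Our bounds count pivots, not running time, and we have not determined the exact order within (1). The proof of Proposition 7 gives an extremely slow rate. Whether $O(n^2/\sqrt{\log^*n})$ pivots always suffice remains open.
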